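# A short proof of the oracle property for a multi-response multilevel model

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies of nurse care coordination record several responses per nurse, with nurses nested in hospital units. Si, Lamb, Schmitt and Li (2017) analyze such data by a multilevel model with two adaptive group penalties, and state its oracle property in three theorems. This article derives all three from one expansion of the log-likelihood, whose remainder is measured by its Lipschitz constant. The setting is fixed dimension, i.i.d. units with Gaussian responses, standard smoothness and information conditions, and weights from a $\sqrt N$-consistent initial estimate. No score equation, concavity argument or argmax theorem is needed. In the sparsity theorem, the unpenalized Cholesky entries linking active random effects are counted as active. An example shows that the statement is false without this convention.

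## 1. Introduction

How nurses coordinate care depends on the nurse and on the unit, and is measured along several dimensions at once. Si et al. (2017) therefore proposed a multilevel model that selects fixed and random effects jointly across responses. Its main theoretical guarantee is an oracle property in three parts: a $\sqrt N$-consistent local maximizer exists, the inactive effects are set to zero, and the active estimates are asymptotically normal.

A proof faces three obstacles. First, the log-likelihood is not concave. Second, the penalty is non-smooth and couples the responses. Third, some Cholesky entries are unidentified when a random effect vanishes, so the full information matrix is singular.

The contribution of this article is two-fold.

1. **A short proof under the standard conditions of Section 4.** On the $N^{-1/2}$ scale, the log-likelihood is a quadratic plus a function whose Lipschitz constant tends to zero. The active part of the penalty is another such function, so it joins the remainder. A single step toward the vertex of the quadratic then gives existence, rate and normality together. The same expansion shows that the inactive part of the penalty is steeper than the log-likelihood, which gives the zeros.
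2. **A check of two hypotheses.** Sparsity requires a convention on the Cholesky entries, as Example 1 shows. For bounded designs, it requires no convergence rate for the initial estimates of the inactive random effects, as Proposition 1 shows.

Section 2 reviews earlier proofs, Section 3 recalls the model, Section 4 states the results, and Section 5 concludes. The Appendix contains the proofs, and the whole proof of the three theorems is in A.1–A.3.

## 2. Literature review

The usual proof of an oracle property follows Fan and Li (2001) and has three stages. The criterion is expanded on a large sphere to obtain the rate. The inactive scores are expanded to determine the signs of derivatives. Finally, the active score equation, including the derivative of the penalty, is expanded and solved. Bondell et al. (2010) followed this plan for the single-response version of the present model. Si et al. (2017) arrange their statements in the same way. Their proofs are in a supplement to which I have not had access.

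A second approach proves weak convergence of the rescaled criterion and passes to its maximizer (Knight and Fu, 2000; Zou, 2006). Kinoshita and Yoshida (2019) and Yoshida and Yoshida (2022) develop it for non-concave likelihoods, the latter including mixed models. It needs tightness of the estimator, convergence of a random field and an argmax theorem, in addition to an argument for the zeros. Hjort and Pollard (1993) obtain rate and normality in one step by comparison with the vertex of a quadratic. Their argument assumes a convex criterion and does not produce exact zeros.

The proof below borrows three ideas. The comparison with the vertex is that of Hjort and Pollard. Bounding the displacement of a maximizer by the Lipschitz constant of a perturbation is a principle of perturbation analysis (Shapiro, 1993; Bonnans and Shapiro, 2000), of which Lemma 2 is an elementary version. The argument for the zeros is exact penalization (Clarke, 1983, Proposition 2.4.3), used for variable selection by Kinoshita and Yoshida (2019, Theorem 2).

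The simplification comes from making one Lipschitz estimate serve all three theorems. This removes the separate rate argument, the score equation, the process convergence and the need for convexity. None of the results just cited is assumed.

## 3. A multi-response multilevel model with adaptive group penalties

Unit $i=1,\dots,N$ has $n_i$ individuals and design matrices $W_i$ and $Z_i$, with $P$ and $Q$ columns. Given the design, its response vectors are independent, with

$$
y_{is}\sim \mathcal N(W_i\beta_s,V_{is}),\qquad V_{is}=\sigma_s^2(Z_i\Psi_sZ_i^T+I),\qquad \Psi_s=D_s\Gamma_s(D_s\Gamma_s)^T,
$$

for $s=1,\dots,S$. Here $D_s=\operatorname{diag}(d_{1s},\dots,d_{Qs})$, and $\Gamma_s=(\gamma_{qr,s})$ is lower triangular with unit diagonal. The numbers $P,Q,S$ are fixed.

The vector $\phi$ collects all $\beta_{ps}$, $d_{qs}$ and $\gamma_{qr,s}$ with $r<q$. The variances $\sigma_s^2>0$ may be known, or may be included in $\phi$. Up to a constant, the log-likelihood is $\ell=\sum_i\ell_i$, where

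$$
\ell_i(\phi)=-\tfrac12\sum_{s=1}^S\left\{\log|V_{is}|+(y_{is}-W_i\beta_s)^TV_{is}^{-1}(y_{is}-W_i\beta_s)\right\}.
$$

Given initial estimates $\bar\beta_{ps},\bar d_{qs}$ and tuning parameters $\lambda_{N1},\lambda_{N2}\ge0$, the criterion is $\mathcal Q=\ell-\pi$, with

$$
\pi(\phi)=\lambda_{N1}\sum_{p=1}^P\Big\{\sum_{s}(\beta_{ps}/\bar\beta_{ps})^2\Big\}^{1/2}
+\lambda_{N2}\sum_{q=1}^Q\Big\{\sum_{s}(d_{qs}/\bar d_{qs})^2\Big\}^{1/2}.
$$

If an initial estimate vanishes, read $0/0=0$ and $|x|/0=\infty$ for $x\neq0$. The results are unaffected by imposing $d_{qs}\ge0$.

## 4. Asymptotic properties

Let $\phi^*$ be the true value. As in Si et al. (2017), for every response, $\beta^*_{ps}\ne0$ exactly when $p\le P'$, and $d^*_{qs}\ne0$ exactly when $q\le Q'$. Call these coefficients *active*, and the other $\beta$'s and $d$'s *inactive*.

Write $\phi=(\phi_1,\phi_2)$. The block $\phi_1$ holds the active coefficients, any unknown $\sigma_s^2$, and a set of $\gamma$'s that includes all truly non-zero ones. The block $\phi_2$ holds the rest, so $\phi_2^*=0$. Norms are Euclidean for vectors and spectral for matrices.

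The main text of Si et al. invokes the usual regularity conditions without listing them. The following suffice.

**(C1)** The units $(n_i,W_i,Z_i,y_{i1},\dots,y_{iS})$ are i.i.d. and follow the model at $\phi^*$.

**(C2)** For some neighborhood $U$ of $\phi^*$, $E\sup_{\phi\in U}\|\nabla^2\ell_1(\phi)\|<\infty$. The $\phi_1$-block $\mathcal I$ of $J=-E\nabla^2\ell_1(\phi^*)$ is positive definite.

**(C3)** (a) For active coefficients, $1/\bar\beta_{ps}$ and $1/\bar d_{qs}$ are $O_p(1)$. (b) For inactive coefficients, $\bar\beta_{ps}$ and $\bar d_{qs}$ are $O_p(N^{-1/2})$.

The matrix $\mathcal I$ is the Fisher information of one unit when $\phi_2=0$ is known. The customary assumptions of an integrable Hessian at $\phi^*$ and dominated third derivatives (Fan and Li, 2001) imply the first part of (C2), by the mean value theorem. Every $\sqrt N$-consistent initial estimate satisfies (C3).

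Sparsity also needs a convention on the partition.

**(C4)** Every $\gamma_{qr,s}$ with $r<q\le Q'$ belongs to $\phi_1$.

This is automatic when those entries are truly non-zero. Theorems 1–3 below correspond to Theorems 1–3 of Si et al. They give, in turn, the rate, the zeros and the limit law.

**Theorem 1.** *Assume (C1), (C2) and (C3a). If $\lambda_{N1}/\sqrt N\to0$ and $\lambda_{N2}/\sqrt N\to0$, there is an estimator $\hat\phi_1=\phi_1^*+O_p(N^{-1/2})$ that, with probability tending to one, is a local maximizer of $\mathcal Q(\cdot,0)$.*

**Theorem 2.** *Assume (C1), (C2), (C3b) and (C4). If $\lambda_{N1}\to\infty$ and $\lambda_{N2}\to\infty$, then for every $C>0$, with probability tending to one,*

$$
\mathcal Q(\phi_1,0)=\max_{\|\phi_2\|\le C/\sqrt N}\mathcal Q(\phi_1,\phi_2)
\quad\text{for all }\phi_1\text{ with }\|\phi_1-\phi_1^*\|\le C/\sqrt N .
$$

**Theorem 3.** *Under the assumptions of Theorem 1, every estimator $\hat\phi_1$ with the properties stated there satisfies*

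$$
\sqrt N\,\mathcal I(\hat\phi_1-\phi_1^*)+v_N\ \xrightarrow{d}\ \mathcal N(0,\mathcal I),
\qquad v_N=N^{-1/2}\nabla_{\phi_1}\pi(\phi_1^*,0).
$$

*The same limit holds with $v_N$ replaced by zero or by any other $o_p(1)$ vector.*

Explicitly, the $\beta_{ps}$-entry of $v_N$ is

$$
\frac{\lambda_{N1}}{\sqrt N}\,\frac{\beta^*_{ps}/\bar\beta_{ps}^2}{\{\sum_t(\beta^*_{pt}/\bar\beta_{pt})^2\}^{1/2}}.
$$

The $d_{qs}$-entries have the same form with $\lambda_{N2}$, and the remaining entries are zero. The original Theorem 3 also assumes $\lambda_{N1},\lambda_{N2}\to\infty$. That assumption is needed only to pass to the unrestricted criterion.

**Corollary 1.** *Assume (C1)–(C4), and let $\lambda_{Nk}\to\infty$ and $\lambda_{Nk}/\sqrt N\to0$ for $k=1,2$. With probability tending to one, $(\hat\phi_1,0)$ is a local maximizer of $\mathcal Q$ in all coordinates and selects exactly the active effects.*

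Read literally, the partition of Si et al. puts every true zero into $\phi_2$, even an unpenalized $\gamma$ linking two active random effects. Theorems 1 and 3 above cover that reading. Theorem 2 cannot, so such entries must be moved to $\phi_1$, as (C4) prescribes.

**Example 1.** Take $S=P=1$, $Q=n_i=2$, $W_i=(1,1)^T$, $Z_i=I$ and known $\sigma^2=1$. Let $\beta^*=1$, $d^*=(1,1)$ and $\Gamma^*=I$, and put $\phi_2=\gamma_{21}$. Then (C1) and (C2) hold, with $\mathcal I=\operatorname{diag}(1,\frac12,\frac12)$. Write $(e_{i1},e_{i2})^T=y_i-W_i\beta^*$. At $\phi_1=\phi_1^*$,

$$
V_i=\begin{pmatrix}2&\gamma_{21}\\ \gamma_{21}&2+\gamma_{21}^2\end{pmatrix},
\qquad
\frac{\partial\mathcal Q}{\partial\gamma_{21}}(\phi^*)=\frac14\sum_{i=1}^N e_{i1}e_{i2}.
$$

This derivative is almost surely non-zero. Hence $\phi_2=0$ is almost surely not a maximizer, whatever the tuning parameters.

Finally, (C3b) is restrictive for random effects. An estimate of a zero variance typically has order $N^{-1/2}$ (Self and Liang, 1987), so the corresponding $\bar d_{qs}$ has order $N^{-1/4}$. The following addition covers this case and is not needed for the three theorems.

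**Proposition 1.** *If $n_i$ and the entries of $W_i$ and $Z_i$ are bounded, Theorem 2 and Corollary 1 remain true when the requirement on the inactive $\bar d_{qs}$ is weakened to $\bar d_{qs}=O_p(1)$.*

## 5. Conclusions

Under (C1)–(C4), the oracle property follows from one expansion and two elementary comparisons. The group structure enters only through the triangle inequality, and only the active block of the information matrix is inverted.

The limitations are those of the original theorems. The dimension is fixed, the active effects are shared by all responses and listed first, and the conclusions concern local maximizers. Nothing is claimed about which local maximizer a particular algorithm finds.

## Appendix: Proofs

Call a sequence of random functions $f_N$ *flat* if, for every fixed $R$, the Lipschitz constant of $f_N$ on $\{\|u\|\le R\}$ is $o_p(1)$. Sums of flat sequences are flat. Since the Lipschitz constant is non-decreasing in $R$, it is also $o_p(1)$ on balls of random radius $R_N=O_p(1)$. The functions need only be defined on each such ball with probability tending to one.

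### A.1. Two lemmas

**Lemma 1.** *Under (C1) and the first part of (C2), $\Delta_N=N^{-1/2}\nabla\ell(\phi^*)\xrightarrow{d}\mathcal N(0,J)$, and*

$$
\ell(\phi^*+u/\sqrt N)=\ell(\phi^*)+\Delta_N^Tu-\tfrac12u^TJu+r_N(u)\quad\text{with }r_N\text{ flat}.\tag{1}
$$

*Proof.* Given the design, the model is a smooth Gaussian family. Its score at $\phi^*$ therefore has conditional mean zero and conditional covariance equal to minus the conditional mean of the Hessian. By (C2) we may average over the design, and the central limit theorem gives the first claim.

Define $r_N$ by (1). Then $\nabla r_N(0)=0$, and for $\|u\|\le R$,

$$
\|\nabla^2r_N(u)\|\le\Big\|J+\frac1N\sum_i\nabla^2\ell_i(\phi^*)\Big\|
+\frac1N\sum_i\sup_{\|\phi-\phi^*\|\le R/\sqrt N}\|\nabla^2\ell_i(\phi)-\nabla^2\ell_i(\phi^*)\|.
$$

The first term is $o_p(1)$ by the law of large numbers. The expectation of the second tends to zero by dominated convergence. Hence $\sup_{\|u\|\le R}\|\nabla r_N(u)\|\le R\cdot o_p(1)$. ∎

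**Lemma 2.** *Let $\mu>0$ be the smallest eigenvalue of $\mathcal I$, let $B$ be a closed ball containing $\xi$, and let $\rho$ be $\varepsilon$-Lipschitz on $B$. Every local maximizer $x$, relative to $B$, of*

$$
F(x)=-\tfrac12(x-\xi)^T\mathcal I(x-\xi)+\rho(x)
$$

*satisfies $\|x-\xi\|\le\varepsilon/\mu$.*

*Proof.* Put $h=x-\xi$. For small $t>0$, the point $x-th$ lies in $B$, and

$$
0\ge F(x-th)-F(x)\ge(t-t^2/2)\,\mu\|h\|^2-t\varepsilon\|h\|.
$$

Divide by $t$ and let $t\downarrow0$. ∎

### A.2. Proof of Theorems 1 and 3

By (C3a), with probability tending to one $\pi(\cdot,0)$ is a seminorm, bounded by $O_p(\lambda_{N1}+\lambda_{N2})\|\cdot\|$. By the triangle inequality, $x\mapsto\pi(\phi_1^*+x/\sqrt N,0)$ has Lipschitz constant $O_p((\lambda_{N1}+\lambda_{N2})/\sqrt N)=o_p(1)$. It is therefore flat, and its gradient $v_N$ at $0$ is $o_p(1)$.

Let $\Delta_{N1}$ be the $\phi_1$-block of $\Delta_N$, and put $\xi_N=\mathcal I^{-1}\Delta_{N1}=O_p(1)$. Complete the square in (1), and absorb the penalty and all constants into the remainder:

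$$
F_N(x):=\mathcal Q(\phi_1^*+x/\sqrt N,0)=-\tfrac12(x-\xi_N)^T\mathcal I(x-\xi_N)+\rho_N(x),\qquad\rho_N\text{ flat}.
$$

Suppose $\|\xi_N\|\le R_N=O_p(1)$. By Lemma 2, every local maximizer $x_N$ of $F_N$ relative to $\{\|x\|\le R_N\}$ satisfies

$$
x_N=\xi_N+o_p(1).\tag{2}
$$

For Theorem 1, take $R_N=\|\xi_N\|+1$ and let $x_N$ maximize $F_N$ over this compact ball. (A continuous random function on a compact ball has a measurable maximizer; see Jennrich, 1969, Lemma 2.) By (2), $x_N$ is interior with probability tending to one. Thus $\hat\phi_1=\phi_1^*+x_N/\sqrt N$ is as required.

For Theorem 3, apply (2) to $x_N=\sqrt N(\hat\phi_1-\phi_1^*)$ with $R_N=\|\xi_N\|+\|x_N\|$. This gives

$$
\mathcal Ix_N+v_N=\Delta_{N1}+o_p(1)\xrightarrow{d}\mathcal N(0,\mathcal I).
$$

The only property of $v_N$ used is $v_N=o_p(1)$. ∎

### A.3. Proof of Theorem 2

Write $\phi_2=(\eta,\zeta)$, where $\eta$ holds the inactive $\beta$'s and $d$'s, and $\zeta$ holds the $\gamma$'s. By (C4), $\zeta$ occurs only in rows $q>Q'$ of the matrices $\Gamma_s$. When $\eta=0$, these rows of $D_s\Gamma_s$ vanish, so $\ell(\phi_1,0,\zeta)=\ell(\phi_1,0,0)$.

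The right side of (1) has Lipschitz constant at most $\|\Delta_N\|+2C\|J\|+o_p(1)=:K_N=O_p(1)$ on $\{\|u\|\le2C\}$. Hence, throughout the region in the theorem,

$$
\ell(\phi_1,\eta,\zeta)-\ell(\phi_1,0,0)\le K_N\sqrt N\,\|\eta\|.
$$

By (C3b), the inactive initial estimates are at most $M_N/\sqrt N$ in absolute value, for some $M_N\geq 1$ with $M_N=O_p(1)$. Put $\lambda_N=\min(\lambda_{N1},\lambda_{N2})$. The norms of the groups of $\eta$ sum to at least $\|\eta\|$, so the inactive groups contribute at least $\lambda_N\sqrt N\|\eta\|/M_N$ to the penalty. The active groups do not involve $\phi_2$. Therefore

$$
\mathcal Q(\phi_1,\phi_2)\le\mathcal Q(\phi_1,0)-(\lambda_N/M_N-K_N)\sqrt N\,\|\eta\|.
$$

Since $\lambda_N\to\infty$ and $K_NM_N=O_p(1)$, the bracket is positive with probability tending to one. ∎

### A.4. Proof of Corollary 1

Suppose that $\hat\phi_1$ is a local maximizer of $\mathcal Q(\cdot,0)$, that $\sqrt N\|\hat\phi_1-\phi_1^*\|<C$, and that the event in Theorem 2 occurs. For $(\phi_1,\phi_2)$ near $(\hat\phi_1,0)$,

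$$
\mathcal Q(\phi_1,\phi_2)\le\mathcal Q(\phi_1,0)\le\mathcal Q(\hat\phi_1,0).
$$

The limit inferior of the joint probability of these three events tends to one as $C\to\infty$. By consistency, the active estimates are non-zero with probability tending to one. ∎

### A.5. Proof of Proposition 1

Let $\psi$ collect the $\beta_s$, the distinct entries of the $\Psi_s$, and any unknown $\sigma_s^2$. With bounded designs, $V_{is}$ is uniformly positive definite for $\psi$ near its true value $\psi^*$, even when the symmetric matrix $\Psi_s$ is indefinite. In this neighborhood, the Hessian of $\ell_i$ in $\psi$ is bounded by a constant times $1+\sum_s\|y_{is}\|^2$, which is integrable. The proof of Lemma 1 thus applies to $\psi$. It follows that $\ell$ is $O_p(\sqrt N)$-Lipschitz in $\psi$ on balls of radius $O(N^{-1/2})$ about $\psi^*$. Such a ball contains the image of the region in Theorem 2.

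For $r\le q$, suppressing $s$,

$$
\Psi_{qr}=d_qd_r\sum_{k\le r}\gamma_{qk}\gamma_{rk}.
$$

If $q\le Q'$, this depends only on $\phi_1$, by (C4). If $q>Q'$, it is $O(|d_q|/\sqrt N)$ uniformly in the region. Indeed, either $r>Q'$ and $d_r=O(N^{-1/2})$, or $r\le Q'$ and every $\gamma_{qk}$ in the sum is $O(N^{-1/2})$.

Split $\eta=(\eta_\beta,\eta_d)$ and put $T=\sqrt N\|\eta_\beta\|+\|\eta_d\|$. Setting $\phi_2=0$ moves $\psi$ by $O(T/\sqrt N)$, so it changes $\ell$ by at most $O_p(1)\,T$, uniformly in the region. The inactive groups contribute at least $\lambda_NT/M_N'$ to the penalty, where

$$
M_N'=1+\sqrt N\max_{p>P',\,s}|\bar\beta_{ps}|+\max_{q>Q',\,s}|\bar d_{qs}|=O_p(1),
$$

and an empty maximum is zero. Since $\lambda_N\to\infty$, the conclusions follow as in A.3 and A.4. ∎

## References

Bondell, H. D., Krishna, A. and Ghosh, S. K. (2010) Joint variable selection for fixed and random effects in linear mixed-effects models. *Biometrics*, 66, 1069–1077.

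Bonnans, J. F. and Shapiro, A. (2000) *Perturbation Analysis of Optimization Problems*. Springer, New York.

Clarke, F. H. (1983) *Optimization and Nonsmooth Analysis*. Wiley, New York.

Fan, J. and Li, R. (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96, 1348–1360.

Hjort, N. L. and Pollard, D. (1993) Asymptotics for minimisers of convex processes. Technical report, arXiv:1107.3806.

Jennrich, R. I. (1969) Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics*, 40, 633–643.

Kinoshita, Y. and Yoshida, N. (2019) Penalized quasi likelihood estimation for variable selection. arXiv:1910.12871.

Knight, K. and Fu, W. (2000) Asymptotics for lasso-type estimators. *Annals of Statistics*, 28, 1356–1378.

Self, S. G. and Liang, K.-Y. (1987) Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *Journal of the American Statistical Association*, 82, 605–610.

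Shapiro, A. (1993) Asymptotic behavior of optimal solutions in stochastic programming. *Mathematics of Operations Research*, 18, 829–845.

Si, B., Lamb, G., Schmitt, M. H. and Li, J. (2017) A multi-response multilevel model with application in nurse care coordination. *IISE Transactions*, 49, 669–681.

Yoshida, J. and Yoshida, N. (2022) Quasi-maximum likelihood estimation and penalized estimation under non-standard conditions. arXiv:2211.13871.

Zou, H. (2006) The adaptive lasso and its oracle properties. *Journal of the American Statistical Association*, 101, 1418–1429.
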